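# The Price of Replacing Direct Queries in Dueling-Choice Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In optimization with dueling-choice bandits (Xu, Joshi, Singh and Dubrawski, 2019), a learner can buy noisy function values or cheaper noisy comparisons. We determine how many comparisons it takes, in the worst case over function classes, to do the work of $N$ direct queries. For an unknown bi-Lipschitz link function and fixed accuracy, the answer is $\exp(\Theta(N^{1/3}))$ when opponents are random, as in COMP-GP-UCB, and $\exp(\Theta(N^{1/5}))$ when the learner chooses them. The lower bounds hold for unbiased comparisons, even if the learner keeps a small constant fraction of the direct queries. For a known analytic link the answer is $\Theta(N^{3/2})$, and we find the optimal way to mix the two kinds of query. We also give an RKHS ball on which unbiased comparisons are polynomially weaker than direct queries.

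## 1 Introduction

Zeroth order optimization asks for a near-maximizer of an unknown function $f$ from noisy evaluations, which are often expensive. Xu et al. (2019) introduced *dueling-choice bandits*, where the learner may also buy a cheaper comparison of two points. A laboratory faces this choice when it can either run an experiment or ask an expert which of two designs is better. Their algorithm, COMP-GP-UCB, duels points against random opponents. For unbiased comparisons, its regret bound is the one known for GP-UCB, with the price of a comparison in place of the price of a direct query. The link function, which turns differences of values into winning probabilities, need not be known.

That result matches one upper bound with another. The natural strengthening would match the *best* method: whenever prior knowledge of $f$ lets $N$ direct queries find a near-maximizer, about $N$ comparisons should do so too. We show that this is false and find the tight replacement. One obstacle, noted by Xu et al., is that comparisons cannot see an additive constant. With an unknown link they miss much more, by an amount that depends on the additive structure of the values of $f$.

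**Related Work.** Ailon et al. (2014) reduce dueling bandits to ordinary bandits, mainly for the linear link. For the logistic link, Kayal et al. (2025) and Ben Yahmed et al. (2026) recover the regret bounds known for direct feedback, in terms of information gain and eluder dimension respectively. X. Wang et al. (2025) combine rewards and duels for unstructured arms.

The closest general reduction is due to Y. Wang, Liu and Jin (2023). It assumes a known link, and its cost depends on the eluder dimension of the class enlarged by constants, which they bound using the $3/2$ power of the original eluder dimension. They also show that an unknown link can make the optimal policy of an MDP unidentifiable. In our unbiased setting the optimum is always identifiable. Our benchmark is the optimal number of direct queries, which can be far smaller than these dimensions.

Several ingredients come from earlier work. Suboptimal points that encode the optimum appear in Amin et al. (2011) and Jun and Zhang (2020). Hanneke and Wang (2025) run a bandit algorithm on invented feedback to generate candidates. Ellenberg and Jain (2019) connect ordinal embedding with additive combinatorics. Chayti et al. (2026) obtain unbiased estimates of differences from comparisons. Exponential lower bounds under misspecification appear in Du et al. (2020).

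**Our Contributions.**

- For an unknown link with $s$ bounded derivatives, we prove that replacing $N$ direct queries takes $\exp(\Theta(N^{1/(2s+1)}))$ comparisons against random opponents and $\exp(\Theta(N^{1/(4s+1)}))$ against chosen ones. A comparison bias $\zeta$ adds $\Theta(N\zeta^2)$ to the exponent.
- For a known analytic link, we prove that a learner who keeps $m$ direct queries needs $\Theta(N^{3/2}/\sqrt{m+1})$ comparisons. At prices $\lambda_l$ for a direct query and $\lambda_c$ for a comparison, the effective price per query is $\lambda_l^{1/3}\lambda_c^{2/3}$, for price ratios up to $N^{3/2}$.
- We construct a full RKHS ball on which direct queries achieve regret $O(\sqrt{k/n})$, where $k+1$ is the dimension, while comparisons with an unknown link cannot beat order $k/\sqrt n$.

## 2 Background and Problem Setup

The learner maximizes an unknown $f$ from a known class $\mathcal F$ of functions $\mathcal X\to[-\frac14,\frac14]$. We take $\mathcal X$ finite, and no upper bound depends on its size. A direct query at $x$ returns an independent sign in $\{-1,1\}$ with mean $f(x)$. Any unbiased observation in $[-1,1]$ reduces to this form by random rounding.

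**Comparison Probabilities.** Comparisons are independent, with
$$\Pr[x\succ x']=\sigma(f_c(x)-f_c(x'))$$
for some $f_c:\mathcal X\to[-\frac14,\frac14]$. With *chosen opponents*, the learner selects both points. With *random opponents*, it selects $x$, and then $x'$ is drawn uniformly from $\mathcal X$ and revealed.

**Connecting Comparisons and Direct Queries.** As in Assumption 1 of Xu et al., there is a known $\zeta\ge0$ such that
$$|(f_c^*-f_c(x))-(f^*-f(x))|\le\zeta\quad\text{for all }x,\tag{1}$$
where stars denote maxima. Comparisons are *unbiased* when $\zeta=0$.

**Smoothness Assumptions.** Fix an integer $s\ge1$ and constants $0<1/L_1<L_2\le\frac12$ and $L_3>0$. Let $\Sigma_s$ consist of the functions $\sigma:\mathbb R\to\mathbb R$ with
$$\sigma(t)+\sigma(-t)=1,\qquad 1/L_1\le\sigma'\le L_2,\qquad |\sigma^{(j)}|\le L_3\quad(2\le j\le s).$$
Throughout, a bounded $s$-th derivative means a Lipschitz $(s-1)$-th derivative. The case $s=1$ is the bi-Lipschitz condition in Proposition 1 of Xu et al.

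Only arguments in $[-\frac12,\frac12]$ occur, and there $\sigma\in[\frac14,\frac34]$. For suitable constants, the linear, Bradley–Terry and Thurstone links agree with members of $\Sigma_s$ on this interval. We write $\beta=(1/L_1+L_2)/2$.

**Budgets and Regrets.** A point $x$ is $\varepsilon$-optimal if $f^*-f(x)\le\varepsilon$. We assume $0<\varepsilon\le1/32$ and $\zeta\le\varepsilon/2$.

**Definition 1.** A class $\mathcal F$ is *$(N,\varepsilon)$-solvable* if some algorithm using at most $N$ direct queries returns an $\varepsilon$-optimal point with probability at least $0.9$, for every $f\in\mathcal F$.

A dueling-choice algorithm *succeeds* on $\mathcal F$ if it returns a $3\varepsilon$-optimal point with probability at least $2/3$, for every admissible $(f,f_c,\sigma)$.

Let $Q(N,m)$ be the least $n$ such that every $(N,\varepsilon)$-solvable class has a successful algorithm using at most $m$ direct queries and $n$ comparisons.

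The letters $c,C$ denote positive constants that may change from line to line. They depend only on $s,L_1,L_2,L_3$, and on the link when it is known.

## 3 Algorithm and Analysis

Section 3.1 measures what comparisons fail to reveal. Sections 3.2 and 3.3 treat unknown links, Section 3.4 treats known links, and Section 3.5 returns to RKHS balls. Full proofs are in the appendix.

### 3.1 What Comparisons Hide

Suppose $f$ takes the values $v_0,\dots,v_k$. If the differences that get compared are well separated, we can move each value a little and bend the link to compensate.

**Proposition 1.** *There is a constant $c_0\in(0,\frac18]$ with the following property. Let $0<h\le1$, $v_0=0$ and $v_1,\dots,v_k\in h\mathbb Z$. Let $E$ be a symmetric set of ordered pairs whose differences $v_i-v_j$ are nonzero and distinct. For every $0<\delta\le c_0h^s$ and $w\in[-1,1]^k$, with $w_0=0$, some $\sigma_w\in\Sigma_s$ satisfies*
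$$\sigma_w(t)=\tfrac12+\beta\big(t-\delta(w_i-w_j)\big)\tag{2}$$
*whenever $|t-(v_i-v_j)|\le2\delta$ and either $(i,j)\in E$ or $i=j$.*

We use two sets of values. Both satisfy $0=v_0>v_1>\dots>v_k\ge-\frac1{16}$.

- **The grid.** Take $h=1/(16k)$ and $v_j=-hj$. Let $E$ consist of the pairs $(j,0)$ and $(0,j)$ with $j\ge1$.
- **The Sidon set.** Take $k\ge2$, a prime $p\in(k,2k]$, $h=1/(100k^2)$ and $v_j=-h\,(2pj+(j^2\bmod p))$. All nonzero differences are distinct (Erdős and Turán, 1941), so $E$ can contain every pair with $i\ne j$.

At resolution $\delta$, the grid hides about $\delta^{-1/s}$ bits from duels against points of value $0$. The Sidon set hides about $\delta^{-1/(2s)}$ bits from all duels. The next result shows that no set of values, however large, hides more from all duels.

**Proposition 2.** *Let $R$ be finite, $v\in[-\frac14,\frac14]^R$, $\sigma\in\Sigma_s$ and $0<\delta\le1$. Consider the vectors $u\in[-\frac14,\frac14]^R$ for which some $\tilde\sigma\in\Sigma_s$ satisfies*
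$$|\tilde\sigma(u_a-u_b)-\sigma(v_a-v_b)|\le2\delta^s\quad\text{for all }a,b\in R.$$
*These vectors can be covered by $\exp(C\delta^{-1/(2s)})$ sup-norm balls of radius $C\delta$.*

### 3.2 Optimization with an Unknown Link

Following Xu et al., define the Borda function $f_r(x)=\Pr[x\succ X]$, with $X$ uniform on $\mathcal X$. Then
$$f_r=\psi\circ f_c,\qquad \psi(t)=\mathbb E\,\sigma(t-f_c(X)),\tag{3}$$
and $\psi$ satisfies the same derivative bounds as $\sigma$.

Algorithm 1 tries every guess of the hidden information. For each guess it runs a direct-query algorithm $\mathcal A$ on simulated answers. Estimates $\hat f_r(x)$ of Borda scores and $\hat P(a,b)$ of winning probabilities are computed to accuracy $\delta^s$ when first needed, and then stored.

> **Algorithm 1.** Input: $\mathcal A$, a resolution $\delta$ and a repetition count $J$.
>
> 1. Let the reference set $R$ contain one arbitrary point.
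> 2. Use comparisons to build a list $\mathcal G$ of guesses $g:R\to[-\frac14,\frac14]$.
> 3. For each $g\in\mathcal G$, run $\mathcal A$ independently $J$ times. When $\mathcal A$ queries $x$, *match* $x$ to the first $a\in R$ with $|\hat f_r(x)-\hat f_r(a)|\le\delta$, and answer with a random sign of mean $g(a)$. If there is no such $a$, add $x$ to $R$, discard all runs and return to Step 2.
> 4. Select among the outputs of the runs by Median Elimination on their Borda scores.

**Choice of $\mathcal G$.** We first list candidates for $f_c$ on $R$. With random opponents, we apply a net of possible functions $\psi^{-1}$ to the estimated Borda scores. With chosen opponents, we take a smallest $C\delta$-cover of the vectors $u\in[-\frac14,\frac14]^R$ that satisfy
$$|\tilde\sigma(u_a-u_b)-\hat P(a,b)|\le\delta^s\quad\text{for all }a,b\in R$$
for some $\tilde\sigma\in\Sigma_s$. We then shift each candidate by every multiple of $\delta$ in $[-\frac12,\frac12]$ and clip it to $[-\frac14,\frac14]$.

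### 3.3 Theoretical Analysis

**Theorem 3.** *Let the link be an unknown member of $\Sigma_s$. Put*
$$\alpha=\frac1{2s+1}\ \text{ for random opponents},\qquad \alpha=\frac1{4s+1}\ \text{ for chosen opponents}.$$
*For all $N\ge C$ and $0\le m\le cN$,*
$$\varepsilon^{-2}\exp\big(c(N^\alpha+N\zeta^2)\big)\ \le\ Q(N,m)\ \le\ \varepsilon^{-2}\exp\big(C(N^\alpha+N\zeta^2)\big).$$
*Algorithm 1 attains the upper bound with no direct queries. The class giving the lower bound does not depend on $m$.*

**Remarks.**

1. Choosing opponents has the same effect as doubling the smoothness of the link. In particular, for $\zeta=0$ and fixed $\varepsilon$, random opponents can be superpolynomially worse than chosen ones on the same class.
2. Since $Q(N,N)=0$, the whole drop from a stretched exponential to zero happens between $m=cN$ and $m=N$.
3. The theorem holds however close $1/L_1$ is to $L_2$. Any fixed uncertainty about the link causes the loss.

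*Proof sketch.* Direct queries can read a $k$-bit message from $k$ values perturbed by $\pm\delta$ when $N\asymp k/\delta^2$. We let the message name the optimum among $e^{\Theta(k)}$ points. On the Sidon set, Proposition 1 hides the message when $\delta\asymp k^{-2s}$, which gives $k\asymp N^{1/(4s+1)}$. Comparisons must then search the points one by one.

For the upper bound, a $\delta$-accurate guess makes $\mathcal A$ succeed with probability $\exp(-O(N\delta^2))$. Proposition 2 leaves $\exp(O(\delta^{-1/(2s)}))$ guesses, and balancing the two terms gives the same exponent.

### 3.4 Optimization with a Known Link

When the link is known, only the additive constant is hidden. It still has a polynomial price.

**Theorem 4.** *Let $\zeta=0$, let opponents be chosen, and let $\sigma\in\Sigma_1$ be known and real analytic on $[-\frac12,\frac12]$. For $N\ge C$ and $0\le m\le cN$,*
$$Q(N,m)=\Theta\Big((N+\varepsilon^{-2})\sqrt{N/(m+1)}\Big).$$
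*The upper bound holds for all $m\le N$. The class giving the lower bound does not depend on $m$.*

Now charge $\lambda_l$ per direct query and $\lambda_c\le\lambda_l$ per comparison. Let $\Lambda^*$ be the least total budget that suffices for every $(N,\varepsilon)$-solvable class.

**Corollary 5.** *Let $\zeta=0$ and $N\ge\max\{C,\varepsilon^{-2}\}$. In the setting of Theorem 4,*
$$\Lambda^*=\Theta\big(\min\{N\lambda_l^{1/3}\lambda_c^{2/3},\ N^{3/2}\lambda_c\}\big).$$
*In the setting of Theorem 3, $\Lambda^*=\Theta(N\lambda_l)$ whenever $\lambda_l/\lambda_c\le\exp(cN^\alpha)$.*

**Remark.** Mixing can help polynomially even when comparisons are unbiased. Take $\lambda_l/\lambda_c=\sqrt N$ and the hard class of Theorem 4. Either kind of query alone costs $\Omega(N^{3/2}\lambda_c)$, while the two together cost $O(N^{7/6}\lambda_c)$.

### 3.5 Comparison with COMP-GP-UCB

The hard classes above are finite families. A polynomial gap remains when the only prior knowledge is an RKHS norm bound.

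**Theorem 6.** *For every $k\ge C$ there is a finite subset $\mathcal X$ of the unit ball of $\mathbb R^{k+1}$ such that the following hold for the linear kernel $\kappa$, the class $\mathcal F=\{f:\|f\|_\kappa\le2\}$ and $f_c=f$.*

1. *For every $\varepsilon$, the class is $(Ck/\varepsilon^2,\varepsilon)$-solvable. With a known analytic link, $Ck/\varepsilon^2$ comparisons also suffice.*
2. *Let the link be an unknown member of $\Sigma_s$ and let $\varepsilon\le ck^{-2s}$. No algorithm succeeds with $ck/\varepsilon^2$ direct queries and $ck^2/\varepsilon^2$ comparisons, even with chosen opponents.*
3. *If also $\varepsilon\ge e^{-k/20}$, part 2 holds even when merely querying a $3\varepsilon$-optimal point counts as success.*

**Remark.** Part 3 covers the simple regret of Xu et al., which scores the best point queried. For $Ck^{4s+2}\le n\le e^{k/10}$, it shows that $n$ comparisons incur regret $\Omega(k/\sqrt n)$. The maximum information gain here is $\Phi_n=O(k\log n)$. So their rate $\Phi_n/\sqrt n$ cannot be improved on this domain by more than a logarithm, although direct queries achieve $O(\sqrt{k/n})$.

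Their proof uses the norm bound for $f_r$ as well as for $f$. Theorem 6 shows that some such extra assumption is needed if comparisons are to match the best direct-query method.

## 4 Conclusion

We have determined the worst-case price of replacing direct queries, up to constant factors for known analytic links and up to constant factors in the exponent for unknown links. The results concern query counts, and Algorithm 1 is not computationally efficient. The hard instances are built on finite domains, and we make no claim of a gap for Matérn or squared exponential balls on a cube.

## A Review of Standard Tools

**Median Elimination** (Even-Dar et al., 2006). Among $K$ arms with rewards in $[-1,1]$, $CK/\eta^2$ samples find one whose mean is within $\eta$ of the best, with probability at least $0.95$.

Apply this to Borda scores with $\eta=\varepsilon/L_1$. By (3) and (1), $CK/\varepsilon^2$ comparisons select from $K$ candidates a point whose $f$-value is within $\varepsilon+2\zeta\le2\varepsilon$ of the best candidate's.

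**Entropy of smooth functions** (Kolmogorov and Tikhomirov, 1959). The functions on $[0,1]$ whose derivatives of orders $0,\dots,s$ are bounded by a constant have a sup-norm $\delta$-net of size $\exp(C\delta^{-1/s})$.

**Carl's inequality** (Carl, 1981). Let $U\subset\mathbb R^R$ be a symmetric convex body. Its Gelfand width $d^j(U)$ is the infimum of $\sup_{u\in U\cap V}\|u\|_\infty$ over subspaces $V$ of codimension less than $j$. If $d^j(U)\le Aj^{-\gamma}$ for all $1\le j\le K$, where $\gamma>0$, then $2^{K-1}$ sup-norm balls of radius $C_\gamma AK^{-\gamma}$ cover $U$.

**Bernoulli factories** (Nacu and Peres, 2005, Theorem 2 and Proposition 21). Let $\phi:I\to(0,1)$ be real analytic on a closed interval $I\subset(0,1)$. A coin of bias $\phi(p)$ can be simulated exactly from a coin of unknown bias $p\in I$, with an expected number of tosses bounded uniformly in $p$.

**Change of measure.** We code comparison outcomes as signs too. For signs with means $a,b\in[-\frac12,\frac12]$,
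$$\mathrm{KL}\le\chi^2=\frac{(a-b)^2}{1-b^2}\le2(a-b)^2.\tag{4}$$
Suppose two environments have means in this interval that differ by at most $\eta$, and every execution makes at most $N$ queries on which they differ. Let $P,P'$ be the laws of the execution. Then
$$\mathbb E_{P'}\big[(dP/dP')^2\big]\le e^{2N\eta^2},\qquad P'(A)\ge P(A)^2e^{-2N\eta^2}\ \text{ for every event }A.\tag{5}$$
Indeed, each such query multiplies the squared likelihood ratio by a factor of conditional mean at most $1+2\eta^2$. The second inequality follows from the first by Cauchy–Schwarz.

## B Proofs

### B.1 Proof of Proposition 1

Fix a smooth even function $\varphi$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Define
$$\sigma_w(t)=\frac12+\beta t-\beta\delta\sum_{(i,j)\in E}(w_i-w_j)\,\varphi\Big(\frac{t-(v_i-v_j)}h\Big).$$
The centers are distinct nonzero multiples of $h$. So the bumps have disjoint supports, and all vanish on $(-h/2,h/2)$. Since $2\delta\le h/4$, this gives (2).

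Pairing $(i,j)$ with $(j,i)$ shows that the sum is odd. For $1\le r\le s$, the $r$-th derivative of the last term is bounded by
$$2\beta\delta h^{-r}\|\varphi^{(r)}\|_\infty\le2\beta c_0\|\varphi^{(r)}\|_\infty.$$
Since $1/L_1<\beta<L_2$, a small enough $c_0$ ensures $\sigma_w\in\Sigma_s$. ∎

### B.2 Proof of Proposition 2

Let $U$ be the set of $u\in[-1,1]^R$ for which some function $\tau$ on $[-\frac12,\frac12]$, with $|\tau^{(j)}|\le1$ for $1\le j\le s$, satisfies
$$|u_a-u_b-\tau(v_a-v_b)|\le\delta^s\quad\text{for all }a,b\in R.\tag{6}$$
This is a symmetric convex body.

A vector as in the proposition satisfies (6) with $\tau=\tilde\sigma^{-1}\circ\sigma$ and right side $2L_1\delta^s$. By the chain rule, the derivatives of this $\tau$ of orders $1,\dots,s$ are bounded by a constant. So the vector lies in $CU$, and it suffices to cover $U$.

*Step 1: choosing a few coordinates.* Fix an integer $q$ with $1\le q\le\delta^{-1/s}$, and partition $[-\frac12,\frac12]$ into $q$ windows of length $1/q$. We grow a set $S\subseteq R$ and a set $D$ of differences, starting from $S=\{a_0\}$ and $D=\{0\}$.

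Call $t$ *controlled* if it is within $\delta$ of $D$, or if its window contains at least $s$ points of $D$. While some $x\in R$ has $v_x-v_a$ uncontrolled for every $a\in S$, add all these differences to $D$ and then add $x$ to $S$.

Because $0\in D$, the values $v_a$ with $a\in S$ stay $\delta$-separated. Hence the differences added in one step are $\delta$-separated from each other, as well as from the earlier ones. Thus $D$ is $\delta$-separated and $|D|=1+\binom{|S|}2$.

The numbers $v_a-v_{a_0}$, $a\in S$, enter $D$ one per step, each into a window that held fewer than $s$ points. So each window contains at most $s$ of them. It follows that any interval of length $1/q$ contains at most $3s$ of the values $v_a$, $a\in S$.

A step therefore adds at most $3s$ points to any window, and only to windows holding fewer than $s$. This gives $|D|\le4sq$, and hence $|S|\le4\sqrt{sq}$.

*Step 2: these coordinates control the rest.* Suppose $u\in U$ vanishes on the final set $S$. By (6), $|\tau|\le\delta^s$ on $D$. If $t$ is within $\delta$ of $D$, then $|\tau(t)|\le2\delta$.

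If the window of $t$ contains $s$ points of $D$, interpolate $\tau$ at those points. Each Lagrange basis polynomial is at most $\delta^{1-s}$ in absolute value on the window, and the remainder is at most $q^{-s}$. Thus $|\tau(t)|\le s\delta+q^{-s}$.

At termination, every $x\in R$ has some $a\in S$ with $v_x-v_a$ controlled. Using (6) and $\delta\le q^{-s}$, we obtain
$$\|u\|_\infty\le(s+2)q^{-s}.$$

*Step 3: covering.* Let $K=\lceil\delta^{-1/(2s)}\rceil$. For $j\le K$, put $q=\lfloor j^2/(17s)\rfloor$, which is at most $\delta^{-1/s}$.

If $q\ge1$, then $|S|<j$, and Step 2 gives $d^j(U)\le Cj^{-2s}$. If $q=0$, the same bound follows from $d^j(U)\le1$. By Carl's inequality, $2^{K-1}$ balls of radius $CK^{-2s}\le C\delta$ cover $U$. ∎

### B.3 Proof of the Upper Bound in Theorem 3

Let $\mathcal A$ witness $(N,\varepsilon)$-solvability, and set $\delta=N^{-(1-\alpha)/2}$. Then $N\delta^2=N^\alpha$. This quantity also equals $\delta^{-1/s}$ for random opponents and $\delta^{-1/(2s)}$ for chosen opponents.

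Imagine that all estimates are drawn independently in advance and revealed when needed. We first study the *ideal execution*, in which every estimate with error above $\delta^s$ is replaced by the true value. Condition on the resulting table of estimates.

The estimated scores of the points of $R$ are $\delta$-separated in $[0,1]$. So $|R|\le2/\delta$, and there are at most $2/\delta$ passes through Steps 2 and 3.

*The list contains a good guess.* With chosen opponents, the set that we cover contains the restriction of $f_c$ to $R$. It is contained in the set of Proposition 2, with $v$ equal to that restriction.

With random opponents, $f_c=\psi^{-1}\circ f_r$, and $\psi^{-1}$ has derivatives of orders $0,\dots,s$ bounded by a constant on $[0,1]$. So the Kolmogorov–Tikhomirov net applies.

In both cases there are at most $e^{CN^\alpha}$ candidates, and one is within $C\delta$ of $f_c$ on $R$. After including the $O(1/\delta)$ shifts, we still have $|\mathcal G|\le e^{CN^\alpha}$.

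If $x$ is matched to $a$, then (3) gives $|f_c(x)-f_c(a)|\le3L_1\delta$. One of the shifts is within $\delta$ of $f^*-f_c^*$. By (1), some $g\in\mathcal G$ therefore satisfies
$$|g(a)-f(x)|\le\eta:=\zeta+C\delta\quad\text{whenever }x\text{ is matched to }a.$$
Clipping cannot increase this error.

*A good guess gives a good output.* Define $\tilde f(x)=g(a)$ if $x$ is matched to $a$, and $\tilde f(x)=f(x)$ if $x$ has no match. A run with guess $g$ is a run of $\mathcal A$ on $\tilde f$, interrupted at its first unmatched query. By (5), it is interrupted or returns an $\varepsilon$-optimal point of $f$ with probability at least $0.81e^{-2N\eta^2}$.

Take $J=\lceil2e^{2N\eta^2}\log(40/\delta)\rceil$. A given pass then finishes with no $\varepsilon$-optimal output with probability at most $\delta/40$. Summed over passes, this probability is at most $0.05$. Step 4 fails with probability at most $0.05$, and otherwise loses at most $2\varepsilon$.

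*Cost.* The ideal execution reveals at most $T=\exp(C(N^\alpha+N\zeta^2))$ estimates and produces at most $T$ candidates. Use $\lceil\delta^{-2s}\log(40T)\rceil$ comparisons per estimate.

Each newly revealed estimate is independent of the past. By Hoeffding's inequality and a union bound, the real and ideal executions agree with probability at least $0.95$. We stop the real execution if it exceeds these counts.

The success probability is at least $0.85$. The number of comparisons is at most $CT\delta^{-2s}\log(40T)+CT\varepsilon^{-2}$, which has the claimed form. ∎

### B.4 Proof of the Lower Bound in Theorem 3

Consider $M$ instances and distinct points $y_1,\dots,y_M$, where $y_i$ is the only $3\varepsilon$-optimal point of instance $i$. The *twin* of instance $i$ has $f$ and $f_c$ lowered by $4\varepsilon$ at $y_i$. Our twins take values in $[-\frac14,\frac14]$, but need not belong to the class.

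Fix a deterministic algorithm using at most $m$ direct queries and $n$ comparisons. Let $P_i$ and $\bar P_i$ be the laws of its transcript $\omega$ on instance $i$ and on its twin. Define the Shtarkov sum
$$\Gamma=\sum_\omega\max_i\bar P_i(\omega).$$

**Lemma 7.** *If $\Gamma\le M/10$ and the algorithm returns $y_i$ on instance $i$ with probability at least $0.6$ on average over $i$, then*
$$m+2n\ge\frac{M}{64\,\varepsilon^2\,\Gamma}.$$

*Proof.* Let $T_i$ count the queries involving $y_i$, and let $\hat x$ be the output. On every transcript, $\sum_iT_i\le m+2n$. Hence
$$\sum_i\bar{\mathbb E}_iT_i\le\Gamma(m+2n),\qquad\sum_i\bar P_i(\hat x=y_i)\le\Gamma.$$
An instance and its twin differ only on queries involving $y_i$, where the means differ by at most $4\varepsilon$. By (4) and the chain rule, $\mathrm{KL}(\bar P_i\|P_i)\le32\varepsilon^2\bar{\mathbb E}_iT_i$. Pinsker's and Jensen's inequalities now give
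$$0.6\le\frac\Gamma M+4\varepsilon\sqrt{\frac{\Gamma(m+2n)}M},$$
and the claim follows. ∎

*The classes.* We use three choices of parameters.

| Case | Purpose | Base values $v_1,\dots,v_k$ | $\delta$ |
|---|---|---|---|
| (a) | chosen opponents | the Sidon set | $c_0(100k^2)^{-s}$ |
| (b) | random opponents | the grid | $c_0(16k)^{-s}$ |
| (c) | bias, when $N\zeta^2\ge N^\alpha$ | all equal to $-\zeta/2$ | $\zeta/2$ |

In each case, let $k$ be the largest integer with $N\delta^2\ge64k$. Then $N\delta^2\le Ck$. Moreover, $k\asymp N^\alpha$ in cases (a) and (b), and $k\asymp N\zeta^2$ in case (c).

By the Gilbert–Varshamov bound, there is a set $\mathcal W\subset\{-1,1\}^k$ of size $M=\lceil e^{k/8}\rceil$ with pairwise Hamming distances at least $k/4$. The domain has points $z_1,\dots,z_k$ and a point $y_w$ for each $w\in\mathcal W$.

In case (b) we also add dummy points. We add so many that $\lceil M/\varepsilon^2\rceil$ uniform draws are all dummies with probability at least $0.95$.

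The class consists of the functions $f_w$, $w\in\mathcal W$, given by
$$f_w(z_j)=v_j+\delta w_j,\qquad f_w(y_w)=4\varepsilon,\qquad f_w=0\ \text{ elsewhere}.$$
Since $f_w(z_j)\le0$, the only $3\varepsilon$-optimal point is $y_w$.

In cases (a) and (b), take $f_c=f_w$ and the link $\sigma_w$ of Proposition 1. In case (c), take any fixed link, and let $f_c$ equal $4\varepsilon$ at $y_w$ and $0$ elsewhere. This satisfies (1).

*The classes are solvable.* Query each $z_j$ exactly $\lfloor N/k\rfloor$ times, and let $\hat f(z_j)$ be the average. Return $y_{\hat w}$, where $\hat w\in\mathcal W$ maximizes $\sum_j\hat w_j(\hat f(z_j)-v_j)$.

A fixed wrong word can tie or beat $w$ only if a sum of at least $N/8$ independent terms is nonpositive. Each term has mean $\delta$ and range of length $2$. By Hoeffding's inequality, the error probability is at most $(M-1)e^{-N\delta^2/16}<0.1$.

*The classes are hard.* Given a successful algorithm, fix its random seed so that its average success over $w$ is at least $0.6$.

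In case (b), we may assume $n\le M/\varepsilon^2$, since otherwise the bound holds already. We include the opponents in the seed. Because $2/3-0.05>0.6$, we can choose the seed so that all opponents are dummies.

On the twins, the law of each comparison that the algorithm makes does not depend on $w$. In cases (a) and (b), equation (2) gives the winning probability $\frac12+\beta(v_i-v_j)$, where points other than the $z_j$ have index $0$. In case (c), every comparison is a fair coin.

Let $P_0$ be the law of the transcript when comparisons follow this common rule and direct queries have mean $v_j$ at $z_j$ and $0$ elsewhere. Put $\ell_w=d\bar P_w/dP_0$. By (5),
$$\Gamma=\mathbb E_0\max_w\ell_w\le\Big(\sum_w\mathbb E_0\ell_w^2\Big)^{1/2}\le\sqrt M\,e^{m\delta^2}.$$
If $m\le cN$ with $c$ small, then $m\delta^2\le k/32$, and so $M/\Gamma\ge e^{k/32}$. Lemma 7 gives
$$m+2n\ge e^{k/32}/(64\varepsilon^2).$$
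Since $m\le N$ and $k\ge cN^\alpha$, we obtain $n\ge\varepsilon^{-2}e^{k/64}$ for large $N$.

Use case (c) when $N\zeta^2\ge N^\alpha$, and case (a) or (b) otherwise. Then $k\ge c(N^\alpha+N\zeta^2)$, which proves the theorem. ∎

### B.5 Proof of Theorem 4 and Corollary 5

*Upper bound.* Fix a point $x_0$. Apply a Bernoulli factory for $\phi(p)=\frac12+\frac23\sigma^{-1}(p)$ to duels between $x$ and $x_0$. This produces a sign $Z$ of mean $\frac43(f(x)-f(x_0))$, using at most $C$ comparisons in expectation.

Given $\theta\in[-\frac14,\frac14]$, output $Z$ with probability $\frac34$, and otherwise output a fresh sign of mean $4\theta$. The result is a sign of mean
$$f(x)-f(x_0)+\theta.\tag{7}$$

Spend the $m$ direct queries at $x_0$. By Chebyshev's inequality, they give a subinterval of $[-\frac14,\frac14]$ of length at most $C/\sqrt{m+1}$ that contains $f(x_0)$ with probability at least $0.99$.

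Take a grid of spacing at most $1/(10\sqrt N)$ in this interval, with $K\le C\sqrt{N/(m+1)}$ points. For each grid point $\theta$, run $\mathcal A$ on the answers (7). By (5), the run with $\theta$ nearest to $f(x_0)$ returns an $\varepsilon$-optimal point with probability at least $0.81e^{-0.02}>0.79$.

By Markov's inequality, all runs finish within $CKN$ comparisons with probability at least $0.99$, and we stop them at that point. Median Elimination uses $CK/\varepsilon^2$ more comparisons. The total failure probability is at most $0.01+0.21+0.01+0.05<1/3$.

*Lower bound.* Put $G=\lfloor\sqrt N/200\rfloor$ and $b=\max\{1,\lfloor c_1N\varepsilon^2\rfloor\}$, for a small constant $c_1$. The domain consists of $x_0$ and $M=Gb$ points $y_{g,j}$, with $1\le g\le G$ and $1\le j\le b$. The class consists of the functions
$$f_{g,j}(x)=\frac g{8G}+4\varepsilon\,\mathbf 1\{x=y_{g,j}\}.$$

By Chebyshev's inequality, $\lfloor N/2\rfloor$ direct queries at $x_0$ identify $g$ with probability at least $0.98$. If $b>1$, Median Elimination then finds $j$ with $Cb/\varepsilon^2\le N/2$ further queries. So the class is $(N,\varepsilon)$-solvable.

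The twins are constant functions. On them, comparisons are fair coins and direct queries are i.i.d. signs of mean $g/(8G)$, wherever they are made. Fix the seed of a successful algorithm as before, and pad it to use exactly $m$ direct queries and $n$ comparisons. Then
$$\Gamma=\sum_{r=0}^m\max_g\Pr\Big[\mathrm{Bin}\big(m,\tfrac12+\tfrac g{16G}\big)=r\Big]\le C\sqrt{m+1},$$
because each of these binomial probabilities is at most $C/\sqrt{m+1}$.

For $m\le cN$ and $N\ge C$, we have $\Gamma\le M/10$. Since $b/\varepsilon^2$ has order $N+\varepsilon^{-2}$, Lemma 7 gives
$$m+2n\ge c_2(N+\varepsilon^{-2})\sqrt{N/(m+1)}$$
for a constant $c_2>0$. When $m/N$ is small enough, the right side is at least $2m$. This proves Theorem 4.

*The corollary.* Let $\rho=\lambda_l/\lambda_c$. Taking $m=\lfloor N\rho^{-2/3}\rfloor$ gives total cost $O(\lambda_cN\min\{\rho^{1/3},\sqrt N\})$, which is the claimed upper bound.

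Conversely, a budget $\Lambda$ allows at most $\Lambda/\lambda_l$ direct queries and $\Lambda/\lambda_c$ comparisons. By Theorem 4, either $\Lambda\ge cN\lambda_l$ or
$$(\Lambda/\lambda_c)\sqrt{1+\Lambda/\lambda_l}\ge cN^{3/2}.$$
The first alternative already implies the lower bound. The second gives $\Lambda\ge cN^{3/2}\lambda_c$ if $\Lambda\le\lambda_l$, and $\Lambda\ge cN\lambda_l^{1/3}\lambda_c^{2/3}$ otherwise.

For an unknown link, Theorem 3 gives $\Lambda^*\ge\min\{cN\lambda_l,\ \lambda_ce^{cN^\alpha}\}$, while $\Lambda^*\le N\lambda_l$ always holds. Decreasing the constant in the condition on $\rho$ completes the proof. ∎

### B.6 Proof of Theorem 6

Take the Sidon set $v_0,\dots,v_{k+1}$, with $k+1$ in place of $k$. Let $\mathcal X\subset\mathbb R\times\mathbb R^k$ consist of
$$z_0=0,\qquad z_j=\Big(v_j,\frac{e_j}{16}\Big)\ \ (1\le j\le k),\qquad z_{k+1}=(v_{k+1},0),$$
$$y_u=\Big(0,\frac u{16k}\Big)\qquad(u\in\{-1,1\}^k).$$
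All these points have norm at most $\frac18$, so every $f\in\mathcal F$ satisfies $|f|\le\frac14$.

*Part 1.* For a linear function $f$, put $\xi_j=f(z_j)-(v_j/v_{k+1})f(z_{k+1})$ for $1\le j\le k$. Then $f(y_u)=\langle\xi,u\rangle/k$.

Query each $z_j$ exactly $r$ times. Since $|v_j/v_{k+1}|\le1$, this gives unbiased estimates $\hat\xi_j$ of variance at most $2/r$. If $\hat u$ is their sign vector, then
$$\max_uf(y_u)-f(y_{\hat u})\le\frac2k\sum_j|\hat\xi_j-\xi_j|.$$
With $r=\lceil C/\varepsilon^2\rceil$, Markov's inequality bounds the right side by $\varepsilon/2$ with probability at least $0.95$. Finish with Median Elimination at accuracy $\varepsilon/2$ on $z_0,\dots,z_{k+1},y_{\hat u}$.

For a known analytic link, note that $f(z_0)=0$. So (7), with $x_0=z_0$ and $\theta=0$, simulates each direct query exactly at constant expected cost. Markov's inequality turns this into a fixed budget.

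*Parts 2 and 3.* Put $\delta=15\varepsilon$, which is at most $c_0h^s$ by the assumption on $\varepsilon$. For $w\in\{-1,1\}^k$, let $f_w$ have parameter vector $(1,16\delta w)$, whose norm is at most $2$. Set $w_0=w_{k+1}=0$. Then
$$f_w(z_j)=v_j+\delta w_j,\qquad f_w(y_u)=\delta\langle u,w\rangle/k.$$
The $3\varepsilon$-optimal points are the $y_u$ with $\langle u,w\rangle\ge0.8k$.

Use the link $\sigma_w$ of Proposition 1. Let $\bar f_w$ agree with $f_w$ on the points $y_u$, and set $\bar f_w(z_j)=v_j$. Since $|f_w(y_u)|\le\delta$, equation (2) applies to every pair of points, with index $0$ assigned to the $y_u$. It gives
$$\Pr[x\succ x']=\tfrac12+\beta\big(\bar f_w(x)-\bar f_w(x')\big).$$
Flipping $w_j$ therefore changes the mean of a direct query at $z_j$ by $2\delta$. It changes the mean of every other query, including every comparison, by at most $4\delta/k$.

Draw $w$ uniformly, fix the algorithm's seed, and let $\omega$ be the transcript, with law $P_w$. Write $w^{(j)}$ for $w$ with coordinate $j$ flipped. Independence of the coordinates, convexity of KL divergence and (4) give
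$$I(w;\omega)\le\sum_{j=1}^kI(w_j;\omega\mid w_{-j})\le\sum_{j=1}^k\mathbb E_w\,\mathrm{KL}(P_w\|P_{w^{(j)}})\le\frac{32(n+m)\delta^2}k+8m\delta^2.$$
For $m\le ck/\varepsilon^2$ and $n\le ck^2/\varepsilon^2$, with $c$ small, this is at most $k/20$.

Allow the algorithm to output a list of at most $e^{k/8}$ points. By Hoeffding's inequality, a list independent of $w$ contains a $3\varepsilon$-optimal point with probability at most $e^{k/8-0.32k}\le e^{-0.19k}$. By Fano's inequality, the algorithm's list contains one with probability at most
$$\frac{k/20+\log2}{0.19k}<\frac13$$
for large $k$.

A list consisting of the output alone proves part 2. If $\varepsilon\ge e^{-k/20}$, then $m+2n+1\le k^2e^{k/10}\le e^{k/8}$ for large $k$. The list can then contain every queried point, which proves part 3. ∎
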